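\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Rc{\mathcal{R}}
\newcommand\Cov{\operatorname{Cov}}

\begin{document}
\title{An Asymptotically Exact Analysis of Large IEEE~802.11 Broadcast Networks with Buffering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of IEEE~802.11 broadcast usually assume that successive slots are busy independently of each other. We solve the interacting network, for a large number $n$ of stations, without this assumption. The stations are identical and share a single cell. They have infinite buffers, Poisson arrivals of fixed total rate and packets of constant length. Their counters are uniform on a window of size $W$ and decrease once per slot, which is equivalent to frozen counters that are never drawn equal to zero. We obtain closed formulas for the stationary law of the slots, the delivery probability and the waiting time distribution. They become exact as $n\to\infty$ for every choice of $W=W_n$ that keeps the network away from its stability boundary, including windows proportional to $n$, for which the queues do not vanish. The slots are asymptotically independent if and only if $W_n\to\infty$. For a fixed window, the usual fixed point equation is wrong in the limit, and with short mini-slots it can underestimate the packet loss by an arbitrarily large factor.
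\end{abstract}

\emph{MSC 2020 Subject Classification}: Primary 60K25; secondary 60J10, 60K35, 90B18.

\section{Introduction}
Analytical studies of IEEE~802.11 broadcast, such as \cite{Wang,FM,Li}, follow the method of Bianchi \cite{Bianchi}. One station is isolated, the slots that it sees are taken to be independent, and the probability of a busy slot is found from a fixed point equation. Fayolle and M\"uhlethaler \cite{FM} carried this out for stations with infinite buffers, and obtained the throughput and the waiting time. Here we compute these quantities for the interacting network itself, in the limit of many identical stations in one cell, under the counting rule of Section~\ref{sec:para}. The main result, Theorem~\ref{thm:main}, covers all window sizes up to any fixed fraction of the largest stable one. It also says exactly when the independence assumption is true in this limit.

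The assumption has been examined before. Correlations between consecutive slots under saturation are discussed in \cite{TBX}. Mean-field results justify decoupling for memoryless back-off, with attempt rates tending to zero \cite{BMP,CLJ}. The closest of them is due to Cecchi, Borst, van Leeuwaarden and Whiting \cite{CBLW}, who find the stationary delay in a large buffered cell with exponential back-off times of order $n$ and no collisions. These results cover neither uniform counters nor the fixed windows used in practice. To our knowledge, no exact expression for the loss or the delay was known in either case for an unsaturated network.

Two known facts play a role. The first is the invariant measure of a binary sequence driven by the sum of its last terms, computed by Pinsky \cite[Proposition~1]{Pinsky} for an excited random walk. We show that the uniform window makes the channel such a sequence. The second is the self-averaging property of a queue with time-dependent Poisson input, which Rybko and Shlosman discovered and used to prove the Poisson hypothesis \cite{RS,RSV}. It gives us a maximum principle for the traffic on the channel. Both facts are proved below in the form needed.

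Section~\ref{sec:free} solves the model with infinitely many stations. Section~\ref{sec:net} states the main theorem for the buffered network and treats its stability and its channel. The waiting time is the subject of Section~\ref{sec:wait}.

\section{System parameters and dynamics}\label{sec:para}
The network is described by the following quantities.
\begin{itemize}
\item $\sigma>0$, the length of an idle slot, or \emph{mini-slot}.
\item $T>\sigma$, the length of a \emph{full slot}, in which at least one packet is sent.
\item $W\ge1$, the window size. Each packet has its own back-off $U$, uniform on $\{1,\dots,W\}$, with mean $m=(W+1)/2$.
\item $n$, the number of stations, each with an infinite FIFO buffer.
\item $\Lambda>0$, the total arrival rate. Each station has Poisson arrivals of rate $\lambda=\Lambda/n$.
\end{itemize}
All arrival processes and back-offs are independent. If the $j$th packet of a station arrives in slot $a_j$, its back-off starts at the end of slot $e_j$ and it is sent in slot $d_j$, where
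\begin{equation}\label{eq:dyn}
e_j=\max(a_j,d_{j-1}),\qquad d_j=e_j+U_j .
\end{equation}
The packet then leaves. It is \emph{delivered} if no other packet is sent in the same slot. Its \emph{waiting time} $\xi$ runs from its arrival to the beginning of slot $d_j$.

Let $N_t$ be the number of packets sent in slot $t$, and $B_t=\mathbf 1_{\{N_t\ge1\}}$. Slot $t$ has length $\Delta_t=\sigma+(T-\sigma)B_t$ and ends at time $Z_t$, with $Z_0=0$. Let $Q_i(t)$ be the number of packets at station $i$ at time $Z_t$. The queue lengths and the residual back-offs of the head packets form an irreducible aperiodic Markov chain. In steady state, averages over packets are given by
\begin{equation}\label{eq:palm}
\Eb^0[\,\cdot\,]=\frac1{\Lambda\,\Eb\Delta_1}\;\Eb\sum_{\text{packets arriving in slot }1}(\,\cdot\,).
\end{equation}

\begin{rem}\label{rem:rule}
In \eqref{eq:dyn} a counter decreases once per slot, as in \cite{Bianchi}. In the greedy mode of \cite{FM}, it is frozen during full slots and drawn from $\{0,\dots,W\}$. Remove the value $0$ from that rule, and merge each mini-slot with the full slot following it, if there is one. The result is exactly \eqref{eq:dyn}, with $T+\sigma$ in place of $T$. Frozen counters that can be drawn equal to $0$ are not covered by this paper.
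\end{rem}

We shall compare our results with the prediction for independent slots. Put
\[
f(g)=\Lambda\sigma+\Lambda(T-\sigma)(1-e^{-g}),\qquad g\ge0.
\]
This function is increasing, concave and bounded, with $f(0)>0$. It has a unique fixed point $g^*$, and $f(g)>g$ exactly when $g<g^*$. Set
\begin{equation}\label{eq:fp}
r^*=1-e^{-g^*},\qquad c^*=g^*/\Lambda=\sigma+(T-\sigma)r^*.
\end{equation}
As $n\to\infty$, the fixed point equation of \cite{FM} becomes $g=f(g)$. It predicts that a slot is full with probability $r^*$ and that a packet is delivered with probability $e^{-g^*}$, whatever the window.

\section{Model with infinitely many stations}\label{sec:free}
In the \emph{free system}, packets arrive at rate $\Lambda$ and each has a station to itself, so that $d=a+U$. The state $\mathbf y_t\in\mathbb N^W$ lists the numbers of packets due in each of the next $W$ slots. If nothing arrives during $W$ slots, the system empties. Its transition kernel $P$ therefore satisfies
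\begin{equation}\label{eq:doeblin}
P^W(\mathbf y,\mathbf 0)\ge e^{-\Lambda TW}\quad\text{for all }\mathbf y,
\end{equation}
and the system is ergodic.

\subsection{Explicit solution in steady state}
Define
\begin{equation}\label{eq:pi}
g_k=\Lambda\sigma+\Lambda(T-\sigma)\frac kW,\qquad
v_k=\prod_{j=0}^{k-1}(e^{g_j}-1),\qquad
\pi_k=\frac1{\mathcal Z}\binom Wk v_ke^{g_k},
\end{equation}
where $v_0=1$ and $\mathcal Z$ is chosen so that $\pi_0+\dots+\pi_W=1$. Let $K$ have law $\pi$, and put
\[
D=W\sigma+(T-\sigma)K .
\]
Write $K_t=B_{t-W}+\dots+B_{t-1}$.

\begin{thm}\label{thm:free}
The free system has the following properties in steady state.
\begin{enumerate}
\item Given $(N_s)_{s<t}$, the variable $N_t$ is Poisson with mean $g_{K_t}$.
\item Any $W+1$ consecutive slots are exchangeable, with
\begin{equation}\label{eq:law}
\Pb(B_0=b_0,\dots,B_W=b_W)=v_{b_0+\dots+b_W}/\mathcal Z .
\end{equation}
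In particular $K_t$ has law $\pi$.
\item A slot is full with probability $r_W$ and a packet is delivered with probability $p_W$, where
\begin{equation}\label{eq:rp}
r_W=\frac{\Eb K}{W},\qquad
p_W=\frac{\sum_{k=0}^W\binom Wk v_kg_k}{\sum_{k=0}^W\binom Wk v_kg_ke^{g_k}} .
\end{equation}
\item The waiting time of a packet is distributed as a variable $X$ with density
\begin{equation}\label{eq:X}
\Pb(D>x)/\Eb D,\qquad x>0.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
The idea is to reveal a packet only when it is sent. Take independent Poisson processes $\Pi_{s,u}$ of rate $\Lambda/W$ on $[0,T]$, for $s\ge1$ and $1\le u\le W$. Let the packets that arrive in slot $s$ with back-off $u$ be the points of $\Pi_{s,u}$ in $[0,\Delta_s]$, and start from the empty state. For $t>W$,
\[
N_t=\sum_{u=1}^W\Pi_{t-u,u}\bigl([0,\Delta_{t-u}]\bigr).
\]
Let $\mathcal H_t$ be generated by the $\Pi_{s,u}$ with $s+u\le t$. By induction, $N_1,\dots,N_{t-1}$ are $\mathcal H_{t-1}$-measurable, while the processes $\Pi_{t-u,u}$ are independent of $\mathcal H_{t-1}$. So, given $\mathcal H_{t-1}$, the arrival times of the packets sent in slot $t$ form a Poisson process of rate $\Lambda/W$ on the union of the preceding $W$ slots. This interval has length $W\sigma+(T-\sigma)K_t$. Letting $t\to\infty$ gives part~1.

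It follows that $(B_{t-W},\dots,B_{t-1})$ is an irreducible Markov chain on $\{0,1\}^W$, whose next symbol is $0$ with probability $e^{-g_{K_t}}$. Consider the measure on $\{0,1\}^{W+1}$ given by the right-hand side of \eqref{eq:law}. Since $v_k+v_{k+1}=v_ke^{g_k}$, its marginal on the first $W$ coordinates gives mass $v_ke^{g_k}/\mathcal Z$ to each word with $k$ ones. Given such a word, the last coordinate is $0$ with probability $e^{-g_k}$. By symmetry, the marginal on the last $W$ coordinates is the same. This marginal is thus invariant for the chain, which proves part~2.

The delivery probability is $\Pb(N_t=1)/\Eb N_t=\Eb[g_Ke^{-g_K}]/\Eb g_K$, whence part~3. Finally, the mean number of packets sent in slot $t$ after a wait in $dx$ is $(\Lambda/W)\Pb(D>x)\,dx$, which gives part~4.
\end{proof}

\subsection{Comparison with independent slots}
\begin{prop}\label{prop:comp}
In the stationary free system the following hold.
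\begin{enumerate}
\item For every $W$, we have $\Cov(B_0,B_1)>0$ and $r_W<r^*$.
\item Let $W\to\infty$ with $\Lambda,\sigma,T$ fixed. Then the $N_t$ converge in law to independent Poisson variables of mean $g^*$, and $X/(Wc^*)$ converges to the uniform law on $[0,1]$.
\item Fix $\rho=\Lambda T<1$ and $\gamma>0$, and let $W\to\infty$ with $\sigma=\gamma T/W$. Then the ratio of the true loss to the predicted loss satisfies
\[
\frac{1-p_W}{1-e^{-g^*}}\longrightarrow 1+\frac\rho\gamma .
\]
\end{enumerate}
\end{prop}

\begin{proof}
1. By exchangeability, $W\Cov(B_0,B_1)=\Cov(K_t,B_t)=\Cov(K,1-e^{-g_K})>0$. Moreover $\Eb g_K=\Lambda\Eb\Delta_t=\Eb f(g_K)<f(\Eb g_K)$ by strict concavity. Hence $\Eb g_K<g^*$, that is, $r_W<r^*$.

2. We have
\[
\frac{\pi_{k+1}}{\pi_k}=\frac{W-k}{k+1}\,(e^{g_k}-1)\,e^{\Lambda(T-\sigma)/W}.
\]
When $k/W\to x\in[0,1]$, this tends to $(1-x)(e^g-1)/x$, with $g=\Lambda\sigma+\Lambda(T-\sigma)x$. The limit exceeds $1$ when $f(g)>g$, that is when $x<r^*$, and it is less than $1$ when $x>r^*$. So $\pi_k$ decays geometrically outside any neighbourhood of $k/W=r^*$, and $K/W\to r^*$ in probability (compare \cite[Theorem~6]{Pinsky}). Now apply parts 1 and 4 of Theorem~\ref{thm:free}.

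3. Here $Wg_k\uparrow\rho(\gamma+k)$. The ratio of consecutive terms of the sequence $\binom Wkv_k$ is $(W-k)(e^{g_k}-1)/(k+1)$. It tends to $\rho(\gamma+k)/(k+1)$, and it is at most $e^{\rho\gamma/W}$ times this limit, because $e^g-1\le ge^g$ and $1-k/W\le e^{-k/W}$. Let $K'$ be negative binomial with mean $\gamma\rho/(1-\rho)$ and variance $\gamma\rho/(1-\rho)^2$. Dominated convergence in \eqref{eq:rp} gives
\[
W(1-p_W)\to\rho\,\frac{\Eb(\gamma+K')^2}{\Eb(\gamma+K')}=\frac{\rho(\gamma+\rho)}{1-\rho}.
\]
The equation $g^*=f(g^*)$ gives first $g^*\le\Lambda\sigma/(1-\rho)\to0$, and then $Wg^*\to\rho\gamma/(1-\rho)$.
\end{proof}

For example, take $W=16$, $\sigma=0.02\,T$ and $\Lambda T=0.5$. Formula \eqref{eq:rp} gives a loss of $4.3\%$, whereas the fixed point predicts $1.9\%$.

\section{A network of buffered stations}\label{sec:net}
We return to $n$ stations. The \emph{reference queue} is the stationary M/G/1 queue with arrival rate $\lambda$ and service time $X$ of density \eqref{eq:X}. When $\lambda\Eb X<1$, the Pollaczek--Khinchine formula \cite{Asm} gives its sojourn time $\xi_{\rm ref}$:
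\begin{equation}\label{eq:PK}
\Eb e^{-s\xi_{\rm ref}}=\frac{(1-\lambda\Eb X)\,s\,X^*(s)}{s-\lambda+\lambda X^*(s)},
\qquad X^*(s)=\frac{1-\Eb e^{-sD}}{s\,\Eb D},
\end{equation}
\begin{equation}\label{eq:mean}
\Eb\xi_{\rm ref}=\frac{\Eb D^2}{2\,\Eb D}+\frac{\lambda\,\Eb D^3}{6\,\Eb D-3\lambda\,\Eb D^2}.
\end{equation}

\begin{thm}\label{thm:main}
Fix $\Lambda,\sigma,T$, let $W=W_n$ be any sequence of windows, and put
\[
\theta_n=\frac{g^*W}{2n}.
\]
If $\theta_n\ge1$, the network is transient. If $\limsup\theta_n<1$, it is ergodic for all large $n$, and its steady state has the following properties as $n\to\infty$.
\begin{enumerate}
\item For each $\ell$, the total variation distance between the laws of $(N_1,\dots,N_\ell)$ in the network and in the free system with the same window tends to $0$. A slot is full with probability $r_W+o(1)$, and a packet is delivered with probability $p_W+o(1)$. For constant $W$, these three errors are $O(1/n)$.
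\item The waiting time of a packet satisfies
\[
\sup_x\bigl|\Pb^0(\xi\le x)-\Pb(\xi_{\rm ref}\le x)\bigr|\to0,\qquad
\Eb^0\xi/\Eb\xi_{\rm ref}\to1.
\]
\item For each $\ell$, the law of $(Q_1,\dots,Q_\ell)$ is within $o(1)$, in total variation, of the law of the numbers of customers in $\ell$ independent reference queues.
\end{enumerate}
\end{thm}

By part 1 and Proposition~\ref{prop:comp}, when $\limsup\theta_n<1$ \emph{the slots are asymptotically independent if and only if $W_n\to\infty$}.

The proof occupies the rest of this section and the next one.

\subsection{Stability condition and moment bounds}
Suppose first that $\theta_n\ge1$, so that $y=n/m<g^*$. Give every station an inexhaustible supply of packets. The stations then send according to independent aperiodic renewal processes, at rate $1/m$ per slot. The fraction of full slots tends almost surely to $1-(1-1/m)^n\ge1-e^{-y}$. So, in the long run, each station receives at least $f(y)/n>1/m$ packets per slot, and arrivals minus departures tend to $+\infty$ at every station. Started from large enough queues, the real network therefore has a positive probability that no station ever empties. It is transient.

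From now on $\limsup\theta_n<1$. It is enough to prove each assertion along a further subsequence of an arbitrary subsequence. We may thus assume that
\[
\omega_n:=W/n\to\omega,\qquad \theta:=g^*\omega/2<1,
\]
and that either $W$ is constant or $W\to\infty$. The letter $C$ denotes constants that depend neither on $n$ nor on the integer $k$ used below. Let $S_t$ be the number of back-offs started at the end of slot $t$.

When $W\to\infty$ we use \emph{blocks} $I=\{t+1,\dots,t+b\}$ of $b=\lfloor W^{1/3}\rfloor$ slots. A back-off started at the end of slot $s$ is \emph{regular} for $I$ if $I\subset\{s+1,\dots,s+W\}$. It is \emph{irregular} for $I$ if the two sets meet without this inclusion. Let $M_I$ be the number of regular back-offs that expire in $I$.

\begin{lem}\label{lem:block}
Suppose that the network is in steady state, or that it starts from any state at time $0$ and $t\ge W$. Given $M_I$, the expiry slots of these $M_I$ back-offs are independent and uniform on $I$.
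\end{lem}

\begin{proof}
Generate each regular back-off in two steps. First decide whether it expires in $I$ and, if it does not, where it expires. If it does, choose its slot uniformly in $I$ in a second step. The second steps have no effect on the arrivals, transmissions and starts of back-off up to the end of slot $t$. They are therefore independent of $M_I$.
\end{proof}

\begin{prop}\label{prop:mom}
There are an integer $h$ and constants $\eta>0$, $\kappa<1$ such that, for large $n$, the network is ergodic and its steady state satisfies
\begin{equation}\label{eq:tail}
\Eb\bigl[e^{\eta Q_i(khW)};\,\tau_i>khW\bigr]\le C\omega_n\kappa^k,\qquad k\ge0,
\end{equation}
where $\tau_i=\min\{t\ge0:Q_i(t)=0\}$. Moreover
\begin{equation}\label{eq:flow}
\Eb S_t=\Eb N_t=\Lambda\Eb\Delta_t\le\Lambda T,\qquad \Eb^0(\xi/W)^2\le C.
\end{equation}
\end{prop}

\begin{proof}
Put $H=hW$. We first find $\delta>0$ and $h\ge2/\delta$ such that, for large $n$ and every initial state,
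\begin{equation}\label{eq:apriori}
\lambda m\,\Eb Z_H\le(1-\delta)H .
\end{equation}
If $\omega=0$, this follows from $Z_H\le TH$ and $\lambda m\to0$. Let $\omega>0$. Divide the slots $W+1,\dots,H$ into blocks, leaving fewer than $b$ slots over. By Wald's identity, a station starts on average at most $(H+W)/m$ back-offs at the ends of slots $1,\dots,H$. Hence $\sum_I\Eb M_I\le n(H+W)/m$. A back-off is irregular for at most two blocks, and it expires in one of them with probability at most $2b/W$. Such expiries fill $o(H)$ slots on average.

By Lemma~\ref{lem:block}, the regular back-offs fill on average $b[1-(1-1/b)^{M_I}]$ slots of $I$, given $M_I$. This is increasing and concave in $M_I$. Jensen's inequality gives, uniformly in the initial state,
\[
\frac1H\sum_{t=1}^H\Eb B_t\le\frac1h+1-\exp\Bigl(-\frac2\omega\cdot\frac{h+1}{h-1}\Bigr)+o(1).
\]
As $n\to\infty$ and then $h\to\infty$, the resulting bound on $\lambda m\Eb Z_H/H$ tends to $(\omega/2)f(2/\omega)$. This is less than $1$ because $2/\omega>g^*$, and \eqref{eq:apriori} follows.

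Fix a station and drop its index. Let $A$ count its arrivals in slots $1,\dots,H$. Let $U_1',U_2',\dots$ be the back-offs that it starts after time $0$, and put
\[
F=\min\{j:U_1'+\dots+U_j'>H-W\}.
\]
If $Q(0)>0$, the head packet leaves within $W$ slots. So the station sends at least $F$ packets by slot $H$, unless it empties first. Thus
\begin{equation}\label{eq:QH}
Q(H)\le(Q(0)-F)^++A,\qquad Q(H)\le Q(0)-F+A\ \text{ on }\{\tau>H\}.
\end{equation}
By \eqref{eq:apriori} and Wald's identity,
\[
\Eb(A-F)\le\frac{(1-\delta)H-(H-W)}m\le-1 .
\]
The variable $A$ is at most a Poisson variable of mean $\Lambda Th\omega_n$. The variable $F$ has exponential tails uniformly in $W$, since $\Pb(U\ge W/2)\ge1/2$. So for some small $\eta>0$ we have $\Eb e^{\eta(A-F)}\le\kappa<1$ and $\Eb e^{\eta A}\le1+C\omega_n$. From any initial state, \eqref{eq:QH} now gives
\begin{equation}\label{eq:drift}
\Eb e^{\eta Q(H)}\le
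\begin{cases}\kappa e^{\eta Q(0)}+C,&Q(0)>0,\\ 1+C\omega_n,&Q(0)=0.\end{cases}
\end{equation}
Apply Foster's criterion \cite{MT} to the function $\sum_ie^{\eta Q_i}$ and to the chain observed every $H$ slots. The network is ergodic, and this function has a finite stationary mean.

Conservation of packets gives the first part of \eqref{eq:flow}. Each back-off keeps its station nonempty for $m$ slots on average, so that
\begin{equation}\label{eq:busy}
\Pb(Q>0)=m\lambda\,\Eb\Delta_t\le\Lambda T\omega_n .
\end{equation}
Taking the stationary mean of \eqref{eq:drift}, we get
\[
(1-\kappa)\,\Eb[e^{\eta Q};Q>0]\le C\,\Pb(Q>0)+C\omega_n .
\]
This is \eqref{eq:tail} for $k=0$. By the second inequality of \eqref{eq:QH} and the Markov property, each further period of $H$ slots contributes a factor $\kappa$.

Finally, let $A_1$ count the arrivals at the station in slot $1$. Each of them waits at most $TW(Q(0)+A_1)$. Given the state at time $0$, the variable $A_1$ is Poisson with mean at most $\lambda T$. Hence
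\[
\Eb^0(\xi/W)^2\le\frac{T^2}{\lambda\sigma}\,\Eb\bigl[A_1(Q(0)+A_1)^2\bigr]\le C.\qedhere
\]
\end{proof}

\subsection{A fixed window}
We prove parts 1--3 of Theorem~\ref{thm:main} when $W$ is constant. Call a packet \emph{delayed} if $e_j>a_j$. Either its station was nonempty at the beginning of its arrival slot, or another packet reached that station earlier in the same slot. By \eqref{eq:busy}, the mean number of delayed packets arriving in a slot is
\[
\varepsilon_n\le\Lambda T\,\Pb(Q_1>0)+n(\lambda T)^2/2=O(1/n).
\]
In steady state, $\varepsilon_n$ is also the mean number of delayed packets that start their back-off at the end of a slot.

Let $\mathbf y_t$ list the numbers of head packets due in each of the next $W$ slots, and let $\mu$ be its stationary law. In a slot where no delayed packet arrives or starts its back-off, $\mathbf y_t$ is updated as in the free system. In total variation, this gives $\|\mu-\mu P\|\le2\varepsilon_n$. If $\mu_\infty$ is the stationary law of the free system, \eqref{eq:doeblin} yields
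\[
\|\mu-\mu_\infty\|\le\|\mu-\mu P^W\|+\|\mu P^W-\mu_\infty\|
\le2W\varepsilon_n+(1-e^{-\Lambda TW})\|\mu-\mu_\infty\| .
\]
So $\|\mu-\mu_\infty\|=O(1/n)$. Couple the two stationary systems at time $0$, and give them the same arrivals and back-offs. Over any fixed number of slots they agree with probability $1-O(1/n)$. Since the delivery probability is $\Pb(N_1=1)/(\Lambda\Eb\Delta_1)$, part 1 follows.

When the systems agree over slots $1,\dots,W+1$, the packets arriving in slot $1$ have the same waiting times in both. The number of these packets is at most a Poisson variable of mean $\Lambda T$. By \eqref{eq:palm} and the Cauchy--Schwarz inequality, $\xi$ converges in law to $X$, and the means converge by \eqref{eq:flow}. The same holds for $\xi_{\rm ref}$, because $\lambda\to0$. As $X$ has a density, part 2 follows. In part 3, both laws concentrate at zero.

\subsection{A growing window}
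Now let $W\to\infty$, with the network in steady state. The attempt intensity in slot $t$ is
\[
G_t=\frac1W\sum_{s=t-W}^{t-1}S_s .
\]
We shall prove that $G_t\to g^*$. The channel turns an attempt intensity $G$ into an arrival intensity $f(G)$ per slot (Lemma~\ref{lem:loc}). The stations turn arrival intensities back into an attempt intensity by averaging them (Lemmas~\ref{lem:RS} and~\ref{lem:lln}).

Let $\Rc$ be the set of Lipschitz functions on $[0,\infty)$ that vanish at $0$ and have slope in $[\Lambda\sigma,\Lambda T]$. Define the random clock $R_n\in\Rc$ by $R_n(t/W)=\Lambda Z_t/W$ and linear interpolation.

\begin{lem}\label{lem:loc}
For a block $I$, the probability that an irregular back-off expires in $I$ tends to $0$, and
\begin{equation}\label{eq:loc}
\max_{t\in I}\Eb\Bigl|\frac{M_I}b-G_t\Bigr|\to0,\qquad
\Eb\Bigl|\frac1b\sum_{t\in I}\bigl(\Lambda\Delta_t-f(G_t)\bigr)\Bigr|\to0 .
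\end{equation}
Consequently, in probability and uniformly for $x$ in bounded sets,
\begin{equation}\label{eq:clock}
R_n(x)-\int_0^xf(G_{\lceil yW\rceil})\,dy\to0 .
\end{equation}
\end{lem}

\begin{proof}
Irregular back-offs start at one of $2(b-1)$ epochs. By \eqref{eq:flow}, the mean number of them expiring in $I$ is at most $2\Lambda Tb^2/W\to0$.

Let $S_I$ be the number of regular back-offs. For $t\in I$, the difference $G_t-S_I/W$ is nonnegative and has mean at most $\Lambda Tb/W$. Given all that precedes its start, a regular back-off expires in $I$ with probability $b/W$. So $M_I-bS_I/W$ is a sum of martingale differences, with second moment at most $b\,\Eb S_I/W\le b\Lambda T$. This gives the first limit.

By Lemma~\ref{lem:block}, given $M_I$, the number of slots of $I$ filled by regular back-offs has mean $b[1-(1-1/b)^{M_I}]$. Its conditional variance is at most $b$, as the occupancy indicators are negatively correlated. Since $|(1-1/b)^M-e^{-M/b}|\le M/b^2$, the second limit follows from the first. Summing over blocks gives \eqref{eq:clock}.
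\end{proof}

The next lemma is a form of the self-averaging identity of \cite{RS,RSV}. A short proof is given in Appendix~\ref{sec:app}.

\begin{lem}\label{lem:RS}
Consider an initially empty FIFO queue with independent service times, uniform on $[0,1]$. Its arrivals form a Poisson process $\Pi$ with bounded intensity $a(\cdot)$, equal to zero on $(-\infty,0)$. Let $s_j=u_1+\dots+u_j$, where the $u_j$ are independent, uniform on $[0,1]$ and independent of $\Pi$. For $x>0$, let $J$ be the largest index that maximizes
\[
L_j=\Pi\bigl((x-s_j,x]\bigr)-j,\qquad j\ge1 .
\]
Then the mean number of services started in $(x-1,x]$, which is also the departure intensity at $x$, equals $\Eb\,a(x-s_J)$.
\end{lem}

Fix $k\ge1$ and put $Y=1+kh$. For a deterministic $R\in\Rc$, with derivative $R'$ extended by $0$ to the negative axis, define
\begin{equation}\label{eq:Gamma}
\Gamma_n(R)=\Eb\,R'(Y-s_J),
\end{equation}
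where $J$ is taken from Lemma~\ref{lem:RS} with $a=\omega_nR'$ and $x=Y$.

\begin{lem}\label{lem:lln}
Let $\widehat R_n$ be random elements of $\Rc$ such that $\sup_{[0,Y+1]}|\widehat R_n-R_n|\to0$ in probability. Then
\[
\limsup_{n\to\infty}\Eb\bigl|G_{YW+1}-\Gamma_n(\widehat R_n)\bigr|\le C\kappa^k .
\]
\end{lem}

\begin{proof}
The clock $R_n$ depends on all the stations. We deal with this by a law of large numbers that is uniform over all clocks.

\emph{Step 1: a prescribed clock.} Let $t_{ij}$ be the time of the $j$th arrival at station $i$ after time $0$. Write its back-off as $\lceil Wu_{ij}\rceil$, with $u_{ij}$ uniform on $[0,1]$. For $R\in\Rc$, put
\[
\alpha_{ij}=R^{-1}(\Lambda t_{ij}/W),\qquad \beta_{i1}=\alpha_{i1},\qquad
\beta_{ij}=\max(\alpha_{ij},\,\beta_{i,j-1}+u_{i,j-1}),
\]
\[
\Phi(x;R)=\frac1W\,\#\{(i,j):\beta_{ij}\le x\},\qquad \varphi(x;R)=\Eb\Phi(x;R).
\]
For deterministic $R$, the $\beta_{ij}$ are the service starts of $n$ independent queues as in Lemma~\ref{lem:RS}, with $a=\omega_nR'$. As $n\omega_n=W$, that lemma gives
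\begin{equation}\label{eq:phi}
\varphi(Y;R)-\varphi(Y-1;R)=\Gamma_n(R).
\end{equation}
A service starts at an arrival or at a departure, and both have intensity at most $\omega_n\Lambda T$. Hence $\varphi(\cdot;R)$ is $2\Lambda T$-Lipschitz.

Let $\nu_i$ count the $t_{ij}\le TW(Y+2)$. The $\nu_i$ are independent Poisson variables, and $n\Eb\nu_1^2/W^2\to0$. For $x\le Y+2$, station $i$ contributes at most $\nu_i/W$ to $\Phi(x;R)$. So the variance of $\Phi(x;R)$ tends to $0$. Also $\max_i\nu_i/W\to0$ in probability, and $\sum_i\nu_i/W$ is bounded in $L^2$.

\emph{Step 2: uniformity.} Suppose that $R,\bar R\in\Rc$ differ by at most $\Lambda\sigma\varepsilon$ on $[0,Y+1]$, with $\varepsilon<1$. Passing from one to the other increases each $\alpha_{ij}\le Y+1$ by at most $\varepsilon$, and the same then holds for the corresponding $\beta_{ij}$. Therefore
\[
\Phi(x-\varepsilon;\bar R)\le\Phi(x;R)\le\Phi(x+\varepsilon;\bar R),\qquad x\le Y+1,
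\]
and $|\varphi(x;R)-\varphi(x;\bar R)|\le2\Lambda T\varepsilon$. The restrictions to $[0,Y+1]$ of the functions of $\Rc$ form a compact set. Applying Step 1 to a finite net of this set, we obtain, for each $x\le Y+1$,
\[
\sup_{R\in\Rc}|\Phi(x;R)-\varphi(x;R)|\to0\quad\text{in probability}.
\]
In particular,
\begin{equation}\label{eq:ulln}
\Phi(x;R_n)-\varphi(x;\widehat R_n)\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: the real stations.} Take $R=R_n$. Packet $(i,j)$ then arrives in slot $\lceil W\alpha_{ij}\rceil$. Keep these arrival slots, delete the packets present at time $0$, and let $e'_{ij}$ be the starting slots given by \eqref{eq:dyn}. By induction on $j$,
\begin{equation}\label{eq:round}
W\beta_{ij}\le e'_{ij}\le W\beta_{ij}+j .
\end{equation}
Put $G'=W^{-1}\#\{(i,j):(Y-1)W<e'_{ij}\le YW\}$. Combine \eqref{eq:phi}--\eqref{eq:round} with the Lipschitz bound and $\max_i\nu_i/W\to0$. We get $G'-\Gamma_n(\widehat R_n)\to0$ in probability, and then in $L^1$, since $G'\le\sum_i\nu_i/W$ and $\Gamma_n\le\Lambda T$.

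With the arrival slots held fixed, deleting packets can only advance the others. So when the real station $i$ empties, its copy is empty too, and the two coincide afterwards. A station with $\tau_i\le(Y-1)W=khW$ thus contributes equally to $WG'$ and to $WG_{YW+1}$. For any other station, each contribution is at most $Q_i(khW)$ plus the number of its arrivals in the next $W$ slots. By \eqref{eq:tail},
\[
\Eb|G_{YW+1}-G'|\le\frac nW\,C\omega_n\kappa^k=C\kappa^k.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:G}
We have $\Eb|G_t-g^*|\to0$. Hence $R_n(x)\to g^*x$ in probability, uniformly on bounded sets, and $Z_b/b\to c^*$ in $L^1$.
\end{prop}

\begin{proof}
The renewal density of $(s_j)$ at a point $s$ is $\sum_{j\ge0}\Pb(s-1<s_j\le s)$, with $s_0=0$. It is at most $\sum_{j\ge0}\Pb(s_j\le1)=e$. So, for every $\psi\ge0$,
\begin{equation}\label{eq:dens}
\Eb\,\psi(Y-s_J)\le\sum_{j\ge1}\Eb\,\psi(Y-s_j)\le e\int\psi(y)\,dy .
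\end{equation}

\emph{Upper bound.} Suppose that $\Eb(G_t-q)^+\to0$ for some $q\in[0,\infty]$. This is trivially true for $q=\infty$, where we set $f(\infty)=\Lambda T$. By \eqref{eq:clock}, Lemma~\ref{lem:lln} applies to $\widehat R_n(x)=\int_0^xf(G_{\lceil yW\rceil})\,dy$. By \eqref{eq:Gamma} and \eqref{eq:dens},
\[
\Gamma_n(\widehat R_n)\le f(q)+e\int_0^Y\bigl(f(G_{\lceil yW\rceil})-f(q)\bigr)^+dy .
\]
The integral tends to $0$ in $L^1$, by stationarity. Hence $\limsup\Eb(G_t-f(q))^+\le C\kappa^k$. Since $k$ is arbitrary, our supposition holds with $f(q)$ in place of $q$. The iterates of $f$ from $\infty$ decrease to $g^*$, so $\Eb(G_t-g^*)^+\to0$.

\emph{Lower bound.} In view of the upper bound, Lemma~\ref{lem:lln} also applies to
\[
\widehat R_n(x)=\int_0^xf\bigl(\min(G_{\lceil yW\rceil},g^*)\bigr)\,dy ,
\]
whose slope is at most $g^*$. Fix $\theta'\in(\theta,1)$. For large $n$ and any clock of slope at most $g^*$, the process $\Pi$ in the definition of $J$ is dominated by a Poisson process of rate $2\theta'$. So $(L_j)$ is dominated by a fixed random walk with drift $\theta'-1<0$. On the event $s_J>Y$, we have $J>Y$ and $L_J\ge L_1\ge-1$. Therefore $\Pb(s_J>Y)\le\zeta_Y$, where $\zeta_Y\to0$ as $Y\to\infty$, uniformly in $n$ and in the clock.

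Suppose that $\Eb(q-G_t)^+\to0$ for some $q\le g^*$, which is true for $q=0$. By \eqref{eq:Gamma} and \eqref{eq:dens},
\[
\Gamma_n(\widehat R_n)\ge(1-\zeta_Y)f(q)-e\int_0^Y\bigl(f(q)-f(G_{\lceil yW\rceil})\bigr)^+dy .
\]
Hence $\limsup\Eb(f(q)-G_t)^+\le C\kappa^k+\Lambda T\zeta_Y$, which tends to $0$ as $k\to\infty$. The iterates of $f$ from $0$ increase to $g^*$, so $\Eb(g^*-G_t)^+\to0$.

The last two assertions follow from Lemma~\ref{lem:loc}.
\end{proof}

Take $I=\{1,\dots,b\}$. We now know that $M_I/b\to g^*$ in probability, and that with probability tending to $1$ no irregular back-off expires in $I$. By Lemma~\ref{lem:block} and the Poisson limit of the multinomial law, $N_1,\dots,N_\ell$ converge to independent Poisson variables of mean $g^*$. The free system has the same limit, by Proposition~\ref{prop:comp}. This proves part~1 of Theorem~\ref{thm:main} when $W\to\infty$.

\section{The waiting time distribution for a growing window}\label{sec:wait}
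It remains to prove parts 2 and 3 of Theorem~\ref{thm:main} when $W\to\infty$. Call \emph{limit queue} the M/G/1 queue with arrival rate $2\theta$ and service times uniform on $[0,1]$. Let $\mathcal V$ be its stationary workload. Its stationary sojourn time is $\mathcal V+u$, where $u$ is uniform on $[0,1]$ and independent of $\mathcal V$.

The variable $X/(Wc^*)$ is bounded and converges in law to $u$, while $\lambda Wc^*\to2\theta$. By the Pollaczek--Khinchine formulas, $\xi_{\rm ref}/(Wc^*)$ converges in law to $\mathcal V+u$, with convergence of the means. Likewise, the number of customers in the reference queue converges in law to that in the limit queue. We show that the network has the same limits.

\emph{Queue lengths and workloads.} Let $V_i(t)$ be the number of slots needed to send all the packets present at station $i$ at time $Z_t$. We claim that the pairs $(Q_i,V_i/W)$, $i\le\ell$, converge in law to independent copies of the stationary number of customers and workload of the limit queue.

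If $\theta=0$, this follows from \eqref{eq:busy}. Let $\theta>0$. By \eqref{eq:tail}, outside an event of probability at most $C\ell\kappa^k$, stations $1,\dots,\ell$ coincide at slot $YW$ with their copies from Step 3 of Lemma~\ref{lem:lln}. By Proposition~\ref{prop:G}, on bounded intervals the points $\alpha_{ij}$ differ by $o(1)$, in probability, from the points $\Lambda t_{ij}/(g^*W)$. The latter form independent Poisson processes of rate $\omega_ng^*\to2\theta$. Almost surely, the limit queue started empty has no arrival or departure exactly at time $Y$. So, by \eqref{eq:round}, the copies at slot $YW$ converge in law to $\ell$ independent limit queues, started empty and observed at time $Y$. Letting $k\to\infty$ proves the claim, and with it part~3.

\emph{Waiting time in slots.} Consider a packet with back-off $U$ that is the first to reach station $1$ in slot $1$. It satisfies $d-a=(V_1(0)-1)^++U$. Packets that are not the first at their station in their slot have $\Pb^0$-probability $O(\lambda)$. Let $\phi$ be bounded and Lipschitz, and put $\bar\phi(v)=\int_0^1\phi(v+u)\,du$. By \eqref{eq:palm},
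\[
\Eb^0\phi\Bigl(\frac{d-a}W\Bigr)=\frac{\Eb[\Delta_1\,\bar\phi(V_1(0)/W)]}{\Eb\Delta_1}+o(1).
\]
To separate $\Delta_1$ from $V_1(0)$, we average over a block. Since $\Eb|V_1(t)-V_1(0)|\le(1+\lambda mT)t$, stationarity gives
\[
\Eb\Bigl[\Delta_1\bar\phi\Bigl(\frac{V_1(0)}W\Bigr)\Bigr]
=\frac1b\sum_{t=1}^b\Eb\Bigl[\Delta_t\,\bar\phi\Bigl(\frac{V_1(t-1)}W\Bigr)\Bigr]
=\Eb\Bigl[\frac{Z_b}b\,\bar\phi\Bigl(\frac{V_1(0)}W\Bigr)\Bigr]+O\Bigl(\frac bW\Bigr).
\]
By Proposition~\ref{prop:G}, this tends to $c^*\Eb\bar\phi(\mathcal V)$, and $\Eb\Delta_1\to c^*$. Thus $(d-a)/W$ converges in law to $\mathcal V+u$ under $\Pb^0$.

\emph{Waiting time in real time.} By \eqref{eq:palm} and the Cauchy--Schwarz inequality, events of vanishing probability also have vanishing $\Pb^0$-probability. So the convergence $R_n(x)\to g^*x$ holds under $\Pb^0$ as well. A packet arriving in slot $1$ has $|\xi-Z_{d-1}|\le T$. Hence $\xi/(Wc^*)$ converges in law to $\mathcal V+u$. This law is continuous, so the distribution functions converge uniformly. The means converge by \eqref{eq:flow}. This proves part~2 and completes the proof of Theorem~\ref{thm:main}. \qed

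\section{Concluding remarks}
For a large cell obeying \eqref{eq:dyn}, away from the stability boundary, the law \eqref{eq:pi} replaces the fixed point equation. It gives the loss through \eqref{eq:rp} and the delay through \eqref{eq:PK}. Any fixed number of stations decouple from each other, whereas the slots decouple only when the window grows.

Several questions remain open. The product form \eqref{eq:law} uses the fact that all full slots have the same length. We have no analogue of it for random packet lengths, nor for frozen counters that may be drawn equal to zero, which allow several full slots between two decrements. We have also not treated immediate access to an idle channel, hidden stations, or the heavy traffic regime $\theta_n\to1$.

\appendix
\section{Proof of Lemma \ref{lem:RS}}\label{sec:app}
A service started at time $\beta$ ends at a uniform point of $[\beta,\beta+1]$. So the mean number of starts in $(x-1,x]$ is the departure intensity at $x$.

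Classify these starts by the rank $j$ of the customer in its busy period, and by the time $y$ at which that busy period begins. Call the first $j-1$ service times of the busy period $u_j,u_{j-1},\dots,u_2$, in this order. Call the service times of the customers who arrived before $y$, read backwards in time, $u_{j+1},u_{j+2},\dots$. By Mecke's formula for Poisson processes, the mean number of starts of rank $j$ in $(x-1,x]$ is
\[
\int a(y)\,\Pb\left(\begin{array}{l}\text{the queue is empty just before $y$, a customer added at $y$}\\
\text{begins a busy period with at least $j$ customers,}\\
\text{and }y+u_2+\dots+u_j\in(x-1,x]\end{array}\right)dy .
\]
Substitute $y=x-(u_1+u_2+\dots+u_j)$. The last condition becomes $u_1\in[0,1)$, so that $u_1$ acts as one more independent uniform variable. The integral equals $\Eb[a(x-s_j);E_j]$, where $E_j$ is the intersection of the following two events.
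\begin{itemize}
\item The busy period begun at $x-s_j$ reaches its $j$th customer. For $1\le l<j$, its $(j-l)$th service ends at $x-s_l$, and the next customer must have arrived by then. This means $\Pi((x-s_j,x-s_l])\ge j-l$, that is, $L_j\ge L_l$.
\item The queue is empty just before $x-s_j$. For each $l>j$, the $(l-j)$th last arrival before that time, if there is one, must precede it by at least $u_{j+1}+\dots+u_l$. This means $\Pi((x-s_l,x-s_j])<l-j$, that is, $L_l<L_j$.
\end{itemize}
Thus $E_j=\{J=j\}$. Since $\Pi$ has finitely many points before $x$, we have $L_j\to-\infty$, and $J$ is finite. Summing over $j$ proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{Asm} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.
\bibitem{Bianchi} G.~Bianchi, Performance analysis of the IEEE 802.11 distributed coordination function, \emph{IEEE J. Sel. Areas Commun.} 18 (2000), 535--547.
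\bibitem{BMP} C.~Bordenave, D.~McDonald and A.~Prouti\`ere, Asymptotic stability region of slotted Aloha, \emph{IEEE Trans. Inform. Theory} 58 (2012).
\bibitem{CBLW} F.~Cecchi, S.~C.~Borst, J.~S.~H.~van Leeuwaarden and P.~A.~Whiting, Mean-field limits for large-scale random-access networks, arXiv:1611.09723.
\bibitem{CLJ} J.-W.~Cho, J.-Y.~Le Boudec and Y.~Jiang, On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol, arXiv:1106.6328.
\bibitem{FM} G.~Fayolle and P.~M\"uhlethaler, A Markovian analysis of IEEE 802.11 broadcast transmission networks with buffering, \emph{Probab. Engrg. Inform. Sci.} 30 (2016); arXiv:1506.06011.
\bibitem{Li} B.~Li, G.~J.~Sutton, B.~Hu, R.~P.~Liu and S.~Chen, Modeling and QoS analysis of the IEEE 802.11p broadcast scheme in vehicular ad hoc networks, \emph{J. Commun. Netw.} 19 (2017).
\bibitem{MT} S.~Meyn and R.~L.~Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.
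\bibitem{Pinsky} R.~G.~Pinsky, The speed of a random walk excited by its recent history, arXiv:1305.7242.
\bibitem{RS} A.~Rybko and S.~Shlosman, Poisson hypothesis for information networks, I and II, \emph{Moscow Math. J.} 5 (2005).
\bibitem{RSV} A.~Rybko, S.~Shlosman and A.~Vladimirov, Self-averaging property of queuing systems, arXiv:math/0510046.
\bibitem{TBX} I.~Tinnirello, G.~Bianchi and Y.~Xiao, Refinements on IEEE 802.11 distributed coordination function modeling approaches, \emph{IEEE Trans. Veh. Technol.} 59 (2010).
\bibitem{Wang} J.~C.-P.~Wang, M.~Abolhasan, D.~R.~Franklin and F.~Safaei, Characterising the behaviour of IEEE 802.11 broadcast transmissions in ad hoc wireless LANs, \emph{Proc. IEEE ICC}, 2009.
\end{thebibliography}
\end{document}
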